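# A Trust Region Algorithm for Degenerate Equality Constraints under a Hölder Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Byrd, Schnabel and Shultz proved first and second order global convergence of a trust region method for equality constrained optimization when the constraint gradients are uniformly linearly independent. We replace that hypothesis by an error bound $\operatorname{dist}(x,F)\le\beta\|c(x)\|^\theta$ with $\theta>1/3$, which allows the feasible set $F$ to have crossings and conical points. We assume bounded derivatives, Lipschitz Hessians and an objective that is bounded below. Our algorithm models the $r$ nearly dependent combinations of the constraints quadratically.

Unless its feasibility phase stalls, every cluster point is feasible and has no descent direction in the tangent cone of $F$. It is therefore a Kuhn-Tucker point under Guignard's qualification. For every multiplier, the Hessian of the Lagrangian is nonnegative on that cone. Convergence to a nondegenerate minimizer is quadratic.

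For fixed $r$ and $\theta>1/3$, an approximately stationary point is reached from a feasible start with polynomial work. The same task is NP-hard when $\theta=1/3$ and there are three constraints, and when $\theta=1/2$ and $r$ is unrestricted.

## 1. Introduction.

Trust region methods owe much of their appeal to convergence theorems that ask little of the problem. This paper concerns the regularity that such theorems still ask of the constraints in

$$\underset{x\in R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad c(x)=0, \tag{1.1}$$

where $c:R^n\to R^m$.

Byrd, Schnabel and Shultz [1985] analyzed a trust region form of successive quadratic programming (SQP). They showed that the constraint values and reduced gradients tend to zero (their Theorem 2). With exact Hessians and a correction step, the limit of a convergent run satisfies the second order necessary conditions (Theorem 3), and the local rate is quadratic (Theorem 4). They assumed uniformly independent constraint gradients, and named this as the assumption they wished to remove.

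Without independence, a small reduced gradient says very little. In Section 2 their iterates have zero reduced gradient and positive reduced Hessian, yet converge to a point from which $f$ decreases to first order along a feasible line.

We therefore aim at a geometric conclusion. Let $F=\{x:c(x)=0\}$, and let $T(x)$ be the tangent cone of $F$ at $x\in F$. It consists of the limits of $(y_j-x)/t_j$ with $y_j\in F$ and $t_j\downarrow0$. The point $x$ is *B-stationary* if $\nabla f(x)^Th\ge0$ for all $h\in T(x)$. *Guignard's qualification* says that the polar of $T(x)$ is the span of the constraint gradients. It is the weakest qualification that gives multipliers at local minimizers for every objective (Gould and Tolle [1971]).

We assume bounded derivatives, Lipschitz Hessians, a lower bound on $f$, and an error bound of exponent $\theta>1/3$. At most $r$ singular values of the constraint Jacobian may approach zero, and $r=m$ is allowed. An early feasibility phase may stall with $\nabla\|c\|^2\to0$ and $c\not\to0$, although not under uniform independence. Otherwise our algorithm has the following properties.

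(1) Every cluster point is feasible and B-stationary, and hence is a Kuhn-Tucker point if Guignard's qualification holds there.

(2) At every cluster point, and for every multiplier there, the Hessian of the Lagrangian is nonnegative on the tangent cone. The sequence need not converge.

(3) If the iterates converge to a minimizer with independent constraint gradients and positive definite reduced Hessian, the rate is quadratic.

(4) For fixed $r$ and $\theta$, approximate stationarity is reached from a feasible start with polynomial work.

We also show that neither the bound on $r$ nor the threshold $1/3$ can be relaxed in (4) unless P = NP.

These gains have a price. The earlier global theorems need only continuous, bounded Hessians. Our iterates are kept nearly feasible, and an iteration may solve several subproblems globally. We make no claim about practical speed.

Under independence, the theory has been extended by Dennis and Vicente [1997], and the complexity bounds of unconstrained optimization have been matched by Dimou and O'Neill [2026]. Analyses that admit rank deficiency, such as those of El-Alem [1999] and Berahas, Curtis, O'Neill and Robinson [2021], allow degenerate feasible limits at which nothing is asserted about $f$.

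Sequential optimality conditions say more (Andreani, Haeser, Ramos and Silva [2017]). The basic one yields Kuhn-Tucker points under the cone-continuity property of Andreani, Martínez, Ramos and Silva [2016], which for (1.1) amounts to locally constant rank. Andreani et al. [2025] assume an error bound with $\theta=1$, and Goyens and Grapiglia [2026] use a Polyak-Łojasiewicz condition that implies one. Each of these hypotheses forces $T(x)$ to equal the null space of the Jacobian, so crossings and cones are excluded.

B-stationary limits have been obtained on singular sets when more than derivatives is available. Olikier and Waldspurger [2025] use exact projections onto $F$. Kirches, Larson, Leyffer and Manns [2022] use explicit complementarity structure. Levin, Kileel and Boumal [2023], who showed how stationarity can be lost in the limit, use a parametrization of the matrices of bounded rank. We know of no earlier method that obtains (1) and (2) from derivatives of general constraints under a Hölder error bound.

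Several of our ingredients are borrowed. Quadratic constraint models for degenerate problems appear in Feng and Schnabel [1996] and Anitescu [2002]. The separation of regular from degenerate equations comes from the theory of 2-regularity (Avakov [1985]). Resetting the radius at each iteration follows Friedlander, Martínez and Santos [1994]. Measuring optimality by global minimization of Taylor models on small balls follows Cartis, Gould and Toint [2019]. The analysis of our correction follows the error bound argument of Yamashita and Fukushima [2001].

Section 2 describes the algorithm and Section 3 proves first order convergence. Section 4 contains the second order and local results, and Section 5 treats complexity.

## 2. Description of the Algorithm.

### Notation

Norms are Euclidean unless marked otherwise. Let $g=\nabla f$, let $A(x)$ be the $n$ by $m$ matrix of constraint gradients, and let $L(x,\lambda)=f(x)+\lambda^Tc(x)$. Derivatives of $L$ are taken in $x$. The vector with components $d^T\nabla^2c^i\,d$ is written $c''[d,d]$. A *multiplier* at $x$ is a vector $\lambda$ with $\nabla L(x,\lambda)=0$.

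We begin with the failure that the algorithm must avoid.

**Example.**

$$\text{minimize } \tfrac12(x_1+1)^2+\tfrac12(x_2+1)^2\quad\text{subject to}\quad x_1x_2=0 .$$

At $(t,t)$ with $t>0$, the least squares multiplier is $-(1+t)/t$, the reduced gradient is zero, and the reduced Hessian of the Lagrangian is $2+1/t$. The SQP step leads to $(t/2,t/2)$. For the merit function $f+\mu|c|$, the actual and predicted reductions are

$$t+\tfrac34(1+\mu)t^2\qquad\text{and}\qquad \tfrac54t+(1+\mu)t^2 .$$

Their ratio exceeds $3/4$ for every $\mu>0$. With a large initial radius and an acceptance threshold of at most $3/4$, the method of Byrd, Schnabel and Shultz thus converges to the origin.

However, $(-1,0)$ is a feasible descent direction there. Guignard's qualification holds at the origin, and $\operatorname{dist}(x,F)\le|c(x)|^{1/2}$ everywhere. □

The linearized constraint does not show the branches on the far side of the crossing. A trust region too small to contain the crossing does not show them either. We therefore keep quadratic terms in the degenerate constraints, and we start each iteration with a large radius.

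Fix $r\in\{0,\dots,m\}$. At a point $z$, let $[U_1\ U_2]$ be an orthogonal matrix of eigenvectors of $A^TA$, where $U_2$ belongs to the $r$ smallest eigenvalues. Put $A_1=AU_1$, which will have full column rank. Let the columns of $Z$ be an orthonormal basis for the null space of $A_1^T$, and set

$$Y=A_1(A_1^TA_1)^{-1}U_1^T,\qquad B=\nabla^2L(z,-Y^Tg).$$

When $r=m$ we take $Y=0$ and $Z=I$. For $u\in R^{n-m+r}$ define

$$d=-Yc+Zu,\qquad s(u)=d-\tfrac12Yc''[d,d],$$

$$q(u)=g^Td+\tfrac12d^TBd,\qquad e(u)=U_2^T\left(c+A^Td+\tfrac12c''[d,d]\right).$$

Thus $s(u)$ is a composite step with a second order correction for the regular constraints, and the $r$ quadratics in $e$ model the remaining ones.

**Lemma 1**

If $A_1$ has full column rank, then $YA^T=I-ZZ^T$, and $s=s(u)$ satisfies

$$c+A^Ts+\tfrac12c''[d,d]=U_2e(u),\qquad g^Ts+\tfrac12d^T\nabla^2f\,d=q(u). \tag{2.1}$$

**Proof:**

The matrix $YA^T$ is the orthogonal projector onto the range of $A_1$. Since $(AU_2)^TA_1=0$, we also have $A^TY=U_1U_1^T$. Hence $U_1^T(c+A^Td)=0$, and

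$$c+A^Ts+\tfrac12c''[d,d]=c+A^Td+\tfrac12U_2U_2^Tc''[d,d]=U_2e(u).$$

The second identity follows from the definitions of $s$ and $B$. □

Fix an exponent $N\in(2,3)$. The subproblem $P(z,\Delta)$ is

$$\text{minimize } q(u)\quad\text{subject to}\quad \|u\|\le\Delta,\quad \|e(u)\|_\infty\le\Delta^N. \tag{2.2}$$

Its feasible region grows with $\Delta$. To *solve it to accuracy $t$* means either to report correctly that it is infeasible, or to return $u$ with

$$\|u\|\le2\Delta,\qquad \|e(u)\|_\infty\le2\Delta^N,\qquad q(u)\le q(u')+t\ \text{ for every feasible }u'.$$

Two procedures reduce the constraint violation to a tolerance $t$.

**Correct$(z,t)$.** While $\|c(z)\|>t$, do the following.

- For $R=\|c(z)\|,\,2\|c(z)\|,\,4\|c(z)\|,\dots$, with $R\le1$, solve $P(z,R)$ to accuracy 1 until some $u$ is returned.
- If none is returned, or if $\|c(z+s(u))\|>\frac12\|c(z)\|$, stop and report failure. Otherwise replace $z$ by $z+s(u)$.

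When the loop ends, return $z$.

**Restore$(z,t)$.** Apply steepest descent with Armijo backtracking to $\frac12\|c\|^2$, starting from $z$, until $\|c\|\le t$.

**Algorithm**

Given $x_0$, $r$, $N$, $\eta\in(0,1)$ and $\bar t\in(0,1]$, put $t_k=\bar t\,k^{-2N}$.

(0) Set $x_1=\text{Restore}(x_0,t_1)$ and $k=1$.

(1) For $\Delta=1,\frac12,\frac14,\dots$, with $\Delta\ge1/k$, do the following.

- Solve $P(x_k,\Delta)$ to accuracy $t_k$. If $u$ is returned, compute $z=\text{Correct}(x_k+s(u),t_{k+1})$.
- If $z$ is obtained, put $pred=-q(u)$ and $ared=f(x_k)-f(z)$. If $ared\ge\max\{\eta\,pred,\,1/k\}$, set $x_{k+1}=z$, call the iteration *successful*, and go to (4).

(2) If the ordinary SQP step $p$ at $x_k$, with exact Hessian and least squares multipliers, is uniquely defined and $\|p\|\le1$, compute $z=\text{Correct}(x_k+p,t_{k+1})$. If $z$ is obtained and $f(z)\le f(x_k)+k^{-3}$, set $x_{k+1}=z$ and go to (4).

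(3) Set $x_{k+1}=\text{Correct}(x_k,t_{k+1})$. If this fails, set $x_{k+1}=\text{Restore}(x_k,t_{k+1})$.

(4) Increase $k$ by one and go to (1).

**Comments**

Every iterate with $k\ge1$ satisfies $\|c(x_k)\|\le t_k\le1/k$. Stage (2) serves only to give the local rate. No penalty weight or Lipschitz constant is required.

For $r=0$, problem (2.2) is the usual trust region subproblem. In general it has $2r+1$ quadratic constraints, one of them strictly convex. For any fixed number of such constraints, Bienstock [2016] gives an algorithm that either proves infeasibility or finds a point that violates the constraints, and exceeds the optimal value, by at most $\epsilon$. Its running time is polynomial in the bit size of the data and $\log(1/\epsilon)$. Our tolerances leave room both for this error and for rounding the coefficients.

## 3. First Order Global Convergence.

**Standard Assumptions**

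Let $X$ contain all points generated by the algorithm, including trial and intermediate points. Let $S$ be a convex set containing the closed unit ball about each point of $X$. There are constants $\beta\ge1$ and $\theta\in(0,1]$ for which the following hold.

(A1) The first and second derivatives of $f$ and $c$ are bounded by $\beta$ on $S$, the second derivatives are $\beta$-Lipschitz on $S$, and $f$ is bounded below on $X$.

(A2) At each $x\in X$, at least $m-r$ singular values of $A(x)$ are at least $1/\beta$.

(A3) If $x\in X$ and $\|c(x)\|\le1/\beta$, then $\operatorname{dist}(x,F)\le\beta\|c(x)\|^\theta$.

(A4) The number $a=N\theta$ exceeds 1.

An admissible $N$ exists exactly when $\theta>1/3$, and every $N\in(2,3)$ is admissible when $\theta\ge1/2$.

Assumption (A2) is vacuous for $r=m$. For $r=0$ it is uniform independence, and the Lyusternik-Graves theorem then gives (A3) with $\theta=1$ after $\beta$ is enlarged.

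If $X$ is bounded, (A3) follows by compactness from local error bounds at feasible points. Such a bound holds with $\theta=1$ under constant rank, and with $\theta=1/2$ at 2-regular points (Izmailov and Solodov [2001]). The latter include the nondegenerate critical points of a single constraint.

In this section $C\ge1$ denotes a constant depending only on $\beta,\theta,N,r,\eta$, which may change from line to line. The first lemma says that the subproblem describes its own steps accurately and overlooks no nearby feasible point.

**Lemma 2**

Under the Standard Assumptions there is $K\ge1$ such that the following hold whenever $z\in X$ and $\|c(z)\|\le\Delta\le1/K$.

a) If the algorithm obtains $u$ from $P(z,\Delta)$, then $s=s(u)$ satisfies

$$\|s\|\le K\Delta,\qquad \|c(z+s)\|\le K\Delta^N,\qquad |f(z+s)-f(z)-q(u)|\le K\Delta^N .$$

b) If $y\in F$ and $\|y-z\|\le\Delta$, then $P(z,\Delta)$ has a feasible point $u$ with $q(u)\le f(y)-f(z)+K\Delta^N$.

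**Proof:**

By (A2), $\|Y\|\le\beta$. In a) we therefore have $\|d\|\le C\Delta$ and $\|s-d\|\le C\Delta^2$. Replacing $d$ by $s$ in the quadratic terms of (2.1) changes them by $O(\Delta^3)$. Taylor's theorem gives

$$c(z+s)=U_2e(u)+O(\Delta^3),\qquad f(z+s)-f(z)=q(u)+O(\Delta^3),$$

and a) follows.

For b), put $h=y-z$ and $u=Z^Th$, so that $\|u\|\le\Delta$. Since $y$ is feasible,

$$c+A^Th+\tfrac12c''[h,h]=O(\Delta^3). \tag{3.1}$$

Multiplying by $Y$ and using $YA^T=I-ZZ^T$, we find

$$h=d-\tfrac12Yc''[h,h]+O(\Delta^3).$$

Hence $d=h+O(\Delta^2)$, and then $s(u)=h+O(\Delta^3)$. Substituting in (2.1) and using (3.1) yields

$$\|e(u)\|\le C\Delta^3,\qquad q(u)=f(y)-f(z)+O(\Delta^3).$$

As $N<3$, we may take $K$ so large that $C\Delta^3\le\Delta^N$ for $\Delta\le1/K$. □

Next we show that the correction moves a point by no more than a multiple of its distance to $F$.

**Lemma 3**

Under the Standard Assumptions there is $t_*\in(0,1/\beta]$ such that every call Correct$(z,t)$ with $\|c(z)\|\le t_*$ succeeds. Its output $z'$ satisfies

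$$\|c(z')\|\le\|c(z)\|,\qquad \|z'-z\|\le C\operatorname{dist}(z,F).$$

**Proof:**

Consider one pass of the loop, and put $D=\operatorname{dist}(z,F)\le\beta t_*^\theta$. Take $t_*$ so small that $2\beta D\le1/K$. A nearest feasible point then lies in $S$, so $\|c(z)\|\le\beta D$.

The first radius in the list that is at least $D$ is at most $\max\{\|c(z)\|,2D\}\le2\beta D$. By Lemma 2b the subproblem with this radius is feasible. Thus some $u$ is returned at a radius $R\le2\beta D$.

For $z_+=z+s(u)$, Lemma 2a and (A3) give

$$\|z_+-z\|\le CD,\qquad \|c(z_+)\|\le CD^N\le C\|c(z)\|^a .$$

Since $a>1$, a small enough $t_*$ makes $\|c(z_+)\|\le\frac12\|c(z)\|$. Applying (A3) at $z_+$, and decreasing $t_*$ again if necessary, we get

$$\operatorname{dist}(z_+,F)\le CD^a\le D/2 .$$

So no pass fails, the loop is finite, and the step lengths are bounded by a geometric series. □

**Theorem 1**

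Let the Standard Assumptions hold, and let $k_0$ be the least $k\ge1$ with $t_k\le t_*$.

a) Restore is not called in any iteration $k\ge k_0$. Either all iterates are defined, or the algorithm *stalls*: a call of Restore generates infinitely many points, along which $Ac\to0$ while $\|c\|$ stays away from zero. It cannot stall if $r=0$, or if $\|c(x_0)\|\le\bar t\le t_*$.

b) If it does not stall, then

$$\sum_{k\ge k_0}\max\{f(x_k)-f(x_{k+1}),0\}\le\Phi:=f(x_{k_0})-\inf_Xf+C. \tag{3.2}$$

**Proof:**

Each call of Correct is finite, since a completed pass halves $\|c\|$. For $k\ge k_0$ the call in stage (3) succeeds by Lemma 3.

If Restore does not end, the usual theory of the Armijo rule shows that the gradient $Ac$ tends to zero. This is impossible for $r=0$, when $\|Ac\|\ge\|c\|/\beta$. If $\|c(x_0)\|\le\bar t\le t_*$, stage (0) takes no step and $k_0=1$. This proves a).

For $k\ge k_0$, stage (1) decreases $f$, and stage (2) increases it by at most $k^{-3}$. By Lemma 3 and (A3), stage (3) increases it by at most $Ct_k^\theta\le Ck^{-2}$. The increases have sum at most $C$, which gives b). □

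The next estimate is where the exponent $a$ enters the acceptance test.

**Lemma 4**

Under the Standard Assumptions there is $\Delta_*\in(0,1/K]$ such that, if stage (1) obtains $u$ at a radius $\Delta\le\Delta_*$, then the correction succeeds and

$$\|z-x_k-s(u)\|\le C\Delta^a,\qquad |ared-pred|\le C\Delta^a .$$

**Proof:**

Choose $\Delta_*$ with $K\Delta_*^N\le t_*$. By Lemma 2a, the point $x'=x_k+s(u)$ has $\|c(x')\|\le K\Delta^N$, so $\operatorname{dist}(x',F)\le C\Delta^a$. Lemma 3 gives the first bound. Then

$$|ared-pred|\le K\Delta^N+\beta\|z-x'\|\le C\Delta^a,$$

since $a\le N$. □

**Lemma 5**

Let the Standard Assumptions hold, and let $\Delta\in[1/k,\Delta_*]$ be a power of $\frac12$. Suppose that $\omega\ge\max\{\Delta^N,1/k\}$, and that $|ared-pred|\le\omega$ if a step is tried at radius $\Delta$ in iteration $k$. If $f(x_k)-f(x_{k+1})<\omega$, then

$$f(y)\ge f(x_k)-C\omega\qquad\text{for all }y\in F\text{ with }\|y-x_k\|\le\Delta .$$

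**Proof:**

Suppose that some such $y$ has

$$f(x_k)-f(y)>\Big(K+1+\frac1\eta+\frac1{1-\eta}\Big)\omega .$$

The vector supplied by Lemma 2b is feasible for $P(x_k,\Delta')$ for every $\Delta'\ge\Delta$. Since $t_k\le\omega$, each such radius that is tried returns a step with

$$pred\ge\Big(\frac1\eta+\frac1{1-\eta}\Big)\omega .$$

If the loop reaches $\Delta$, the correction succeeds by Lemma 4, and

$$ared\ge pred-\omega\ge\eta\,pred\ge\omega\ge1/k .$$

So a step is accepted at some radius $\Delta'\ge\Delta$. It reduces $f$ by at least $\eta\,pred\ge\omega$, contrary to hypothesis. □

We can now prove the first order result.

**Theorem 2**

Let the Standard Assumptions hold, and suppose that the algorithm does not stall.

a) Let $\delta\in(0,1]$. All but at most $k_0+(1+\Phi)\delta^{-a}$ indices satisfy

$$k\ge\max\{k_0,\delta^{-a}\}\quad\text{and}\quad f(x_k)-f(x_{k+1})<\delta^a. \tag{3.3}$$

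For each index satisfying (3.3), $\operatorname{dist}(x_k,F)\le C\delta^a$ and

$$f(y)\ge f(x_k)-C\max\{\delta,\|y-x_k\|\}^a\qquad(y\in F,\ \|y-x_k\|\le1). \tag{3.4}$$

b) We have $c(x_k)\to0$, and every cluster point $x_*$ satisfies

$$f(y)\ge f(x_*)-C\|y-x_*\|^a\qquad(y\in F,\ \|y-x_*\|<1). \tag{3.5}$$

In particular $x_*$ is B-stationary, and it has a multiplier if Guignard's qualification holds there.

**Proof:**

The count follows from (3.2). Let $k$ satisfy (3.3). Then $\operatorname{dist}(x_k,F)\le\beta t_k^\theta\le\beta/k\le\beta\delta^a$.

Given $y$, put $\rho=\max\{\delta,\|y-x_k\|\}$. If $2\rho>\Delta_*$, then

$$f(x_k)-f(y)\le\beta\rho\le\beta(2/\Delta_*)^{a-1}\rho^a .$$

Otherwise let $\Delta$ be the power of $\frac12$ in $[\rho,2\rho)$, and let $\omega=C\Delta^a$ be the bound in Lemma 4. We have $\Delta\ge\delta\ge1/k$ and $\omega\ge\delta^a\ge1/k$. Lemma 5 therefore applies and gives (3.4).

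For b), recall that $\|c(x_k)\|\le t_k$. For fixed $\delta$, inequality (3.4) holds for all large $k$. Pass to the limit along a subsequence tending to $x_*$, and then let $\delta\to0$. This gives (3.5).

If $y_j\in F$, $\tau_j\downarrow0$ and $(y_j-x_*)/\tau_j\to h$, put $y=y_j$ in (3.5) and divide by $\tau_j$. Since $a>1$, the limit is $g(x_*)^Th\ge0$. Thus $-g(x_*)$ lies in the polar of $T(x_*)$, which under Guignard's qualification is the range of $A(x_*)$. □

For $r=0$ this also gives $Z(x_k)^Tg(x_k)\to0$, even if the iterates are unbounded. Indeed, let $h$ be a unit vector with $A(x_k)^Th=0$. For small $\delta$ and large $k$, the Lyusternik-Graves theorem gives feasible points within $C\delta^2$ of $x_k\pm\frac12\delta h$. Then (3.4) yields $|g(x_k)^Th|\le C(\delta+\delta^{a-1})$.

## 4. Second Order Results.

When $\theta=1/2$, the error $\Delta^a$ in Lemma 4 is much larger than the decrease of order $\Delta^2$ that negative curvature offers. Near a point with a multiplier, however, the correction changes $f$ far less than its length suggests. The algorithm does not need to know the multiplier. The constant $C$ keeps its meaning from Section 3.

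**Lemma 6**

In the setting of Lemma 4, suppose that $\|\nabla L(x_k,\lambda)\|\le\Delta$ for some $\lambda$. Then

$$|ared-pred|\le C(1+\|\lambda\|)\Delta^b,\qquad\text{where } b=\min\{a+1,N\}>2 .$$

**Proof:**

Both $x'=x_k+s(u)$ and $z$ are within $C\Delta$ of $x_k$. Hence $\|\nabla L(\cdot,\lambda)\|\le C(1+\|\lambda\|)\Delta$ on the segment joining them, which has length at most $C\Delta^a$. Also $\|c(z)\|\le\|c(x')\|\le K\Delta^N$. Therefore

$$|f(z)-f(x')|\le|L(z,\lambda)-L(x',\lambda)|+\|\lambda\|\,\|c(z)-c(x')\|\le C(1+\|\lambda\|)\Delta^b .$$

Adding the error from Lemma 2a completes the proof. □

**Theorem 3**

Let the Standard Assumptions hold, and suppose that the algorithm does not stall. Let $x_*$ be any cluster point and $\lambda$ any multiplier at $x_*$. Then

$$f(y)\ge f(x_*)-C(1+\|\lambda\|)\|y-x_*\|^b\qquad(y\in F,\ \|y-x_*\|\le\Delta_*/2), \tag{4.1}$$

and $h^T\nabla^2L(x_*,\lambda)h\ge0$ for all $h\in T(x_*)$.

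**Proof:**

Let $\rho=\|y-x_*\|>0$, and let $\Delta$ be the power of $\frac12$ in $(\rho,2\rho]$. Let $\omega=C(1+\|\lambda\|)\Delta^b$ be the bound in Lemma 6. Far enough along a subsequence tending to $x_*$, we have

$$\|y-x_k\|\le\Delta,\qquad\|\nabla L(x_k,\lambda)\|\le\Delta,\qquad 1/k\le\min\{\Delta,\omega\}.$$

By (3.2) we also have $f(x_k)-f(x_{k+1})<\omega$ for large $k$. Lemma 5 gives $f(y)\ge f(x_k)-C\omega$, and (4.1) follows in the limit.

For feasible $y$,

$$f(y)-f(x_*)=L(y,\lambda)-L(x_*,\lambda)=\tfrac12(y-x_*)^T\nabla^2L(x_*,\lambda)(y-x_*)+O(\|y-x_*\|^3).$$

Since $b>2$, comparison with (4.1) along a sequence defining $h\in T(x_*)$ proves the last assertion. □

In two cases the conclusion takes the same form as under linear independence. The second includes the crossing in the Example.

**Corollary 1**

Let the assumptions of Theorem 2 hold, let $x_*$ be a cluster point, and let $V$ be the null space of $A(x_*)^T$. Suppose that one of the following holds.

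(i) $T(x_*)=V$.

(ii) The null space of $A(x_*)$ is spanned by one vector $\nu\neq0$, and the form $Q(h)=\nu^Tc''(x_*)[h,h]$ is indefinite on $V$.

Then there is a multiplier $\lambda$ for which $\nabla^2L(x_*,\lambda)$ is positive semidefinite on all of $V$.

**Proof:**

Case (i) is immediate from Theorems 2 and 3.

In case (ii), the components of $c$ orthogonal to $\nu$ have independent gradients. Their zero set has a chart $\psi(h)=x_*+h+O(\|h\|^2)$, defined for small $h\in V$. Since $A(x_*)\nu=0$,

$$\nu^Tc(\psi(h))=\tfrac12Q(h)+o(\|h\|^2).$$

Let $Q(h)=0$. As $Q$ is indefinite, there are $h_+,h_-\in V$ arbitrarily near $h$ with $Q(h_+)>0>Q(h_-)$. For small $\tau>0$, the intermediate value theorem gives a point of the segment $[\tau h_-,\tau h_+]$ that $\psi$ maps into $F$. Hence $h\in T(x_*)$.

The zeros of an indefinite form are symmetric about the origin and span $V$. B-stationarity thus implies $g(x_*)\perp V$, so a multiplier $\lambda$ exists. By Theorem 3, $\nabla^2L(x_*,\lambda)$ is nonnegative on the zeros of $Q$.

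We use a variant of Finsler's theorem (Moré [1993]): a quadratic form that is nonnegative on the zeros of an indefinite form $Q$ becomes positive semidefinite on adding $\tau Q$ for some real $\tau$. The multiplier $\lambda+\tau\nu$ has the required property. □

The model entered these proofs only through Lemma 2. Smaller exponents can therefore be handled by models of higher degree, although the subproblems are then no longer covered by Bienstock's algorithm.

**Corollary 2**

Let (A1) and (A3) hold. Suppose that $f$ and $c$ have Lipschitz derivatives of order $j\ge2$ on $S$, and choose $N$ with $\max\{2,1/\theta\}<N<j+1$. In the algorithm take $s(u)=u$, and let $q$ and $e$ be the Taylor polynomials of degree $j$ of $f(z+u)-f(z)$ and $c(z+u)$.

Then the conclusions of Theorems 2 and 3 hold for every run that does not stall. The constants now depend also on $j$, $m$ and the additional Lipschitz constant.

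**Proof:**

The Taylor remainders are $O(\Delta^{j+1})$, which gives Lemma 2. The remaining arguments are unchanged. □

For real analytic data with $F\ne\emptyset$, the inequality of Łojasiewicz [1959] gives (A3) with some $\theta>0$ on any bounded set. For runs that stay in such a set, a sufficiently high degree thus removes every regularity assumption on the constraints.

Finally we show that fast local convergence is retained.

**Theorem 4**

Let the Standard Assumptions hold, and let $x_k\to x_*$. Suppose that $A(x_*)$ has full column rank and that the reduced Hessian of the Lagrangian at $x_*$ is positive definite. Then $x_{k+1}$ comes from stage (2) for all large $k$, and $\|x_{k+1}-x_*\|=O(\|x_k-x_*\|^2)$.

**Proof:**

Here $C$ may depend on $x_*$. Put $\epsilon_k=\|x_k-x_*\|$ and $\phi_k=f(x_k)-f(x_*)$. By Theorem 2 there is a multiplier $\lambda_*$. For large $\rho$, the function $L(\cdot,\lambda_*)+\rho\|c\|^2$ has zero gradient and positive definite Hessian at $x_*$. Hence, near $x_*$,

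$$C^{-1}\|x-x_*\|^2-C\|c(x)\|\le f(x)-f(x_*)\le C\|x-x_*\|^2+C\|c(x)\|. \tag{4.2}$$

The SQP step satisfies $\|x_k+p-x_*\|\le C\epsilon_k^2$; see the proof of Theorem 4 in Byrd, Schnabel and Shultz [1985]. By Lemma 3, for large $k$ the correction in stage (2) succeeds and $\|z-x_*\|\le C\epsilon_k^2$. By (4.2),

$$f(z)-f(x_*)\le C\epsilon_k^4+Ct_k\le\tfrac12\phi_k+Ct_k. \tag{4.3}$$

Since $\phi_k\ge-Ct_k$ and $t_k\le k^{-4}$, we get $f(z)\le f(x_k)+k^{-3}$ for large $k$. So stage (2) eventually accepts its point whenever it is reached.

By (3.2), the sum of $1/k$ over successful iterations is finite. Among the iterations with indices in $[k/2,k)$, only $o(k)$ are therefore successful. These decrease $\phi$, and (4.3) applies to the others, which number at least $k/4$. Thus

$$\phi_k\le C2^{-k/4}+Ck^{-3}=o(1/k).$$

Since $\phi_{k+1}\ge-Ct_{k+1}$, a decrease of $1/k$ is eventually impossible. From then on $x_{k+1}$ is the point $z$ of stage (2). □

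## 5. Complexity and the Limits of the Assumptions.

For $\delta\in(0,1]$, call $x$ *$(\delta,\epsilon)$-stationary* if $\operatorname{dist}(x,F)\le\epsilon\delta$ and

$$f(y)\ge f(x)-\epsilon\delta\qquad\text{for all }y\in F\text{ with }\|y-x\|\le\delta .$$

Let the Standard Assumptions hold with fixed $r$, $\theta>1/3$, $N$ and $\eta$. The constants $K$, $C$, $1/t_*$ and $1/\Delta_*$ of Section 3 arise from $\beta$ by sums, products and fixed powers, so they are bounded by polynomials in $\beta$.

Start at a feasible $x_0$ with $\bar t=t_*$. Given $\epsilon\in(0,1]$, choose $\delta$ so that $C\delta^{a-1}=\epsilon$, with $C$ as in Theorem 2. The first index satisfying the computable test (3.3) gives a $(\delta,\epsilon)$-stationary point, and this index is

$$O\big((1+\Phi)(C/\epsilon)^{a/(a-1)}\big).$$

Iteration $k$ solves $O(\log^3(2k/\bar t))$ subproblems, each in polynomial time. If evaluations and dense linear algebra are taken as exact, the total work is therefore polynomial in $n$, $m$, $\beta$, $f(x_0)-\inf_Xf$ and $1/\epsilon$. This is property (4) of the Introduction.

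We now show that both restrictions in it are needed. The conversion of a quartic to a cubic in the proof adapts a device of Nesterov [2003].

**Theorem 5**

Let $f(x)=\frac12\|x-(1,0,\dots,0)^T\|^2$. It is NP-hard to find a point that is $(\delta,\frac1{25n})$-stationary for some $\delta\in(0,1]$, in each of the following cases.

a) The constraints are polynomials of degree at most two, $\theta=1/2$, and $r=m$ is unrestricted.

b) The constraints are polynomials of degree at most three, $\theta=1/3$, and $r=m=3$.

This remains true when the origin is feasible and (A1)–(A3) hold for $X=\{\|x\|\le D\}$, for every $D\ge1$, with $\beta$ polynomial in $n$ and $D$.

**Proof:**

Let $G$ be a 0-1 matrix with $\ell$ columns, distinct rows, and three ones in each row. Call $\sigma\in\{\pm1\}^\ell$ a solution if $G\sigma+\mathbf 1=0$. Deciding whether a solution exists is the one-in-three satisfiability problem, which is NP-complete (Schaefer [1978]).

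In each case we construct constraints for which $F$ consists of the origin and one line for each solution. Each line is spanned by a vector in $\{\pm1\}^n$ with first entry 1. Assumption (A1) will be clear and (A2) is vacuous.

*Case a).* Let $x=(\tau,y)\in R\times R^\ell$, and impose

$$y_i^2-\tau^2=0\quad(1\le i\le\ell),\qquad Gy+\tau\mathbf 1=0 .$$

Let $\rho=\|c(x)\|^{1/2}\le1$. There are signs $\sigma_i$ with $|y_i-\sigma_i\tau|\le\rho$. If $\sigma$ is a solution, then $x$ is within $\sqrt\ell\rho$ of the feasible line through $(1,\sigma)$.

Otherwise some entry of $G\sigma+\mathbf 1$ is a nonzero integer. That row gives $|\tau|\le\rho^2+3\rho\le4\rho$, so $\|x\|\le5\sqrt n\rho$. This proves (A3). Taking $\rho=0$ gives the description of $F$.

*Case b).* Let $x=(\tau,y,z)$, where $z$ is indexed by ordered pairs $i\ne j$. Thus $n=1+\ell^2$. Define the components of $c$ by

$$c^1=\|y\|^2-\ell\tau^2,\qquad c^2=\|z\|^2-(\ell^2-\ell)\tau^2,$$

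$$c^3=\tau\|z\|^2-2\sum_{i\ne j}z_{ij}y_iy_j+(\ell^2-\ell)\tau^3+\tau\|Gy+\tau\mathbf 1\|^2 .$$

They are homogeneous. When $\tau=1$, expansion shows that

$$E:=\sum_{i\ne j}(z_{ij}-y_iy_j)^2+\sum_i(y_i^2-1)^2+\|Gy+\mathbf 1\|^2=c^3+c^1\,(c^1+2\ell-2). \tag{5.1}$$

Each solution therefore gives a feasible line through $\xi_\sigma=(1,\sigma,(\sigma_i\sigma_j))$.

Let $\|x\|\le D$ and $\rho=\|c(x)\|^{1/3}\le1$, and put $H=(18\ell D)^{1/3}$. If $|\tau|\le H\rho$, the first two constraints give

$$\|x\|^2\le n\tau^2+2\rho^3\le(nH^2+2)\rho^2 .$$

If $|\tau|>H\rho$, write $\hat x=x/\tau=(1,\hat y,\hat z)$. Then

$$|c^1(\hat x)|\le\min\{1,D\rho^3/|\tau|^3\},\qquad |c^3(\hat x)|\le\rho^3/|\tau|^3 .$$

By (5.1), at $\hat x$ we have $E\le2\ell D\rho^3/|\tau|^3<1/9$.

Let $\sigma$ be the vector of signs of $\hat y$. Then $\|\hat y-\sigma\|\le\sqrt E$, so each entry of $G\sigma+\mathbf 1$ has modulus at most $(1+\sqrt3)\sqrt E<1$. Hence $\sigma$ is a solution. The first sum in (5.1) now gives $\|\hat x-\xi_\sigma\|=O(\sqrt{\ell E})$. Consequently

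$$\|x-\tau\xi_\sigma\|=O\big(\ell\sqrt D\,\rho^{3/2}|\tau|^{-1/2}\big)=O(\ell\sqrt D\,\rho).$$

This proves (A3), and $\rho=0$ again gives the description of $F$.

*The reduction.* Let $x$ be $(\delta,\epsilon)$-stationary with $\epsilon=1/(25n)$. If there is no solution, then $F=\{0\}$ and $\|x\|\le\epsilon<1/(4\sqrt n)$.

Suppose that there is a solution and that $\|x\|\le1/(4\sqrt n)$. A nearest feasible point $x'$ lies on one of the lines and has $\|x'\|\le1/(2\sqrt n)$. The minimizer of $f$ on that line has norm $1/\sqrt n$, so it is at least $1/(2\sqrt n)$ from $x'$.

Move from $x'$ toward this minimizer by $\delta/(2\sqrt n)$. The resulting point $x''$ is feasible, lies within $\delta$ of $x$, and satisfies

$$f(x'')\le f(x')-\frac{\delta}{8n}\le f(x)+2\epsilon\delta-\frac\delta{8n}<f(x)-\epsilon\delta .$$

This contradicts stationarity. Thus a solution exists exactly when $\|x\|>1/(4\sqrt n)$. □

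## References

R. Andreani, G. Haeser, R. W. Prado, M. L. Schuverdt and L. D. Secchin (2025), "Global convergence of a second-order augmented Lagrangian method under an error bound condition", *J. Optim. Theory Appl.*

R. Andreani, G. Haeser, A. Ramos and P. J. S. Silva (2017), "A second-order sequential optimality condition associated to the convergence of optimization algorithms", *IMA J. Numer. Anal. 37*.

R. Andreani, J. M. Martínez, A. Ramos and P. J. S. Silva (2016), "A cone-continuity constraint qualification and algorithmic consequences", *SIAM J. Optim. 26*.

M. Anitescu (2002), "A superlinearly convergent sequential quadratically constrained quadratic programming algorithm for degenerate nonlinear programming", *SIAM J. Optim. 12*.

E. R. Avakov (1985), "Extremum conditions for smooth problems with equality-type constraints", *USSR Comput. Math. Math. Phys. 25*.

A. S. Berahas, F. E. Curtis, M. J. O'Neill and D. P. Robinson (2021), "A stochastic sequential quadratic optimization algorithm for nonlinear equality constrained optimization with rank-deficient Jacobians", arXiv:2106.13015.

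D. Bienstock (2016), "A note on polynomial solvability of the CDT problem", *SIAM J. Optim. 26*.

R. H. Byrd, R. B. Schnabel and G. A. Shultz (1985), "A trust region algorithm for nonlinearly constrained optimization", Report CU-CS-313-85, University of Colorado; also *SIAM J. Numer. Anal. 24* (1987).

C. Cartis, N. I. M. Gould and Ph. L. Toint (2019), "Optimality of orders one to three and beyond: characterization and evaluation complexity in constrained nonconvex optimization", *J. Complexity 53*.

J. E. Dennis and L. N. Vicente (1997), "On the convergence theory of trust-region-based algorithms for equality-constrained optimization", *SIAM J. Optim. 7*.

N. Dimou and M. J. O'Neill (2026), "A sequential cubic programming method with second-order complexity guarantees for equality constrained optimization", arXiv:2604.02747.

M. El-Alem (1999), "A global convergence theory for Dennis, El-Alem, and Maciel's class of trust-region algorithms for constrained optimization without assuming regularity", *SIAM J. Optim. 9*.

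D. Feng and R. B. Schnabel (1996), "Tensor methods for equality constrained optimization", *SIAM J. Optim. 6*.

A. Friedlander, J. M. Martínez and S. A. Santos (1994), "A new trust region algorithm for bound constrained minimization", *Appl. Math. Optim. 30*.

F. J. Gould and J. W. Tolle (1971), "A necessary and sufficient qualification for constrained optimization", *SIAM J. Appl. Math. 20*.

F. Goyens and G. N. Grapiglia (2026), "Complexity of quadratic penalty methods with adaptive accuracy under a PL condition for the constraints", arXiv:2601.02134.

A. F. Izmailov and M. V. Solodov (2001), "Error bounds for 2-regular mappings with Lipschitzian derivatives and their applications", *Math. Prog. 89*.

C. Kirches, J. Larson, S. Leyffer and P. Manns (2022), "Sequential linearization method for bound-constrained mathematical programs with complementarity constraints", *SIAM J. Optim. 32*.

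E. Levin, J. Kileel and N. Boumal (2023), "Finding stationary points on bounded-rank matrices: a geometric hurdle and a smooth remedy", *Math. Prog. 199*.

S. Łojasiewicz (1959), "Sur le problème de la division", *Studia Math. 18*.

J. J. Moré (1993), "Generalizations of the trust region problem", *Optim. Methods Softw. 2*.

Yu. Nesterov (2003), "Random walk in a simplex and quadratic optimization over convex polytopes", CORE Discussion Paper 2003/71.

G. Olikier and I. Waldspurger (2025), "Projected gradient descent accumulates at Bouligand stationary points", *SIAM J. Optim. 35*.

T. J. Schaefer (1978), "The complexity of satisfiability problems", *Proc. 10th ACM Symposium on Theory of Computing*.

N. Yamashita and M. Fukushima (2001), "On the rate of convergence of the Levenberg-Marquardt method", *Computing Suppl. 15*.
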